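\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\def\X{{\mathbf X}}
\def\x{{\mathbf x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathit{MI}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Canalizing Boolean Functions and Mutual Information: A Proof by Data Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mutual information measures how much one input of a Boolean function reveals about its output. Klotz, Kracht, Bossert, and Schober showed that, for a fixed expected output, it is maximized by every function that is canalizing in this input, provided the inputs are uniform. For product distributed inputs the same holds if the canalizing input and output values obey a sign rule, whenever such a function with the given expectation exists. We derive both statements from one application of the data processing inequality. Adding noise to the input bit or to the output bit of the canalizing function reproduces the joint distribution of any competitor. The proof evaluates no entropy and compares no extreme points.
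\end{abstract}

\section{Introduction}
Boolean networks have served as models of gene regulation since the work of Kauffman \cite{K69}. A prominent role in these models is played by \emph{canalizing} functions, for which one value of one input settles the output. Such functions are known to stabilize the dynamics of random networks \cite{KPST04}.

The information that a node carries about one of its inputs was expressed through Fourier coefficients in \cite{HSB}. Building on this, Klotz, Kracht, Bossert, and Schober \cite{KKBS} proved that, at a fixed expected output, it is maximized by canalizing functions, with a sign rule for biased inputs. They reduce the problem by convexity to four boundary cases, which they compare in three analytic lemmas. Courtade \cite{C15} later gave short proofs by a coupling argument and pointed out the need for randomized functions. Only the abstract of that note was available for the present work, so we cannot compare with it in detail or rule out an overlap.

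The underlying problem, to minimize the joint entropy of two bits with given marginals, has also been solved in its own right. Dall'Aglio and Bona \cite[Thm.~2.1]{DB11} and Vidyasagar \cite[Thm.~6]{V11} pass to the extreme $2\times2$ tables and compare them by differentiation. The optimal value is also a special case of a formula of Li, Chen, and Asoodeh \cite[Thm.~3]{LCA26}. The shortest of the proofs we have read is due to Ma, Wang, Wu, and Cai \cite[Lemmas~2.1 and~2.3]{MWWC22}. They order the marginals, parametrize the feasible tables by an interval, and use the convexity and symmetry of $x\log x+(c-x)\log(c-x)$ to show that both rows are extremal at the same endpoint.

In this paper no function is optimized. We write down a binary channel that turns the canalizing function into any given competitor, as far as the joint distribution of input and output is concerned. The only estimate needed to construct it is $p\le 1-p$ for $p\le\frac12$. Comparing distributions by degrading one into the other is a classical idea due to Blackwell \cite{B53}, and the channel balances its two transitions in the manner of Metropolis et al.\ \cite{M53}. Our contribution is this proof. The theorem itself is that of \cite{KKBS}.

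Section~\ref{sec:def} fixes the notation. Section~\ref{sec:MI} contains the complete proof, with the uniform case stated first and the product case second. Section~\ref{sec:discussion} discusses existence and other measures of dependence. The Appendix, which the main proof does not use, settles the case of equality.

\section{Basic Definitions and Notation}
\label{sec:def}
\subsection{Boolean Functions and Bits}
Let $\Omega=\{-1,+1\}$. A Boolean function (BF) is a map $f:\Omega^n\to\Omega$. Its input $\X=(X_1,\dots,X_n)$ has independent components with means $\mu_j\in(-1,1)$, so every point of $\Omega^n$ has positive probability. The input is uniform if all $\mu_j$ vanish. The only Fourier coefficient we need is
\[
\hat f(\emptyset)=\E[f(\X)],
\]
and fixing it is the same as fixing the distribution of $f(\X)$.

A \emph{bit} is a random variable with values in $\Omega$. A value $u$ of a bit $U$ is \emph{rare} if $\Pr[U=u]\le\frac12$. Throughout, $\sgn(0)$ may be read as either sign. Thus the rare values of $U$ are given by $u=-\sgn(\E[U])$. We say that $V=v$ \emph{forces} $U=u$ if $\Pr[V=v,\,U=-u]=0$.

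\subsection{Canalizing Functions}
\begin{definition}
A BF $g$ is \emph{canalizing in variable $i$} with the pair $(a,b)\in\Omega^2$ if $g(\x)=b$ whenever $x_i=a$.
\end{definition}

This is an implication, and it can be read directly or in contrapositive form:
\begin{align}
X_i=a \quad&\text{forces}\quad g(\X)=b, \label{eq:forward}\\
g(\X)=-b \quad&\text{forces}\quad X_i=-a. \label{eq:backward}
\end{align}

\section{Mutual Information of Boolean Functions}
\label{sec:MI}
The mutual information $\MI(U;V)=H(U)+H(V)-H(U,V)$, where $H$ is the Shannon entropy, is symmetric and depends only on the joint distribution of $U$ and $V$. We use one standard fact about it, the data processing inequality \cite[Thm.~2.8.1]{CT06}. If $W$ is obtained from $U$ by a channel, that is, if $V\to U\to W$ is a Markov chain, then the chain rule gives
\begin{equation}\label{eq:dpi}
\MI(U;V)-\MI(W;V)=\MI(U;V\mid W)\ge0.
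\end{equation}

\begin{lemma}\label{lem:main}
Let $(U,V)$ and $(U',V')$ be pairs of bits with the same marginal distributions. If a value $v$ of $V$ forces a rare value $u$ of $U$, then
\[
\MI(U';V')\le \MI(U;V).
\]
\end{lemma}
\begin{IEEEproof}
Put $p=\Pr[U=u]$ and $t=\Pr[U'=-u\mid V'=v]$, with $t=0$ if $\Pr[V'=v]=0$. Using independent randomness, obtain $W$ by flipping $U$ with probability
\[
t\quad\text{if } U=u,\qquad\quad \frac{tp}{1-p}\quad\text{if } U=-u.
\]
The second number is at most $1$ because $u$ is rare. Each of the two flips moves the mass $tp$, so $W$ is distributed like $U$. Since $V=v$ forces $U=u$,
\[
\Pr[W=-u,V=v]=t\Pr[V=v]=\Pr[U'=-u,V'=v].
\]
A $2\times2$ table is determined by its marginals and one entry. Hence $(W,V)$ is distributed like $(U',V')$, and \eqref{eq:dpi} gives the claim.
\end{IEEEproof}

The two propositions of \cite{KKBS} follow at once.

\subsection{Mutual Information under Uniform Distribution}
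\begin{proposition}\label{prop:uniform}
Let $\X$ be uniform and let $g$ be canalizing in variable $i$. Then every BF $f$ with $\hat f(\emptyset)=\hat g(\emptyset)$ satisfies
\begin{equation}\label{eq:main}
\MI(f(\X);X_i)\le \MI(g(\X);X_i).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Both values of $X_i$ are rare. By \eqref{eq:backward}, Lemma~\ref{lem:main} applies to $(U,V)=(X_i,g(\X))$ and $(U',V')=(X_i,f(\X))$.
\end{IEEEproof}

\subsection{Mutual Information under Product Distribution}
\begin{proposition}\label{prop:product}
Let $\X$ be product distributed. Let $g$ be a BF with $\hat g(\emptyset)=m$ that is canalizing in variable $i$ with
\begin{equation}\label{eq:rule}
(a,b)=
\begin{cases}
(\sgn\mu_i,\ \sgn m) & \text{if } |m|\ge|\mu_i|,\\
(-\sgn\mu_i,\ -\sgn m) & \text{if } |m|<|\mu_i|.
\end{cases}
\end{equation}
Then \eqref{eq:main} holds for every BF $f$ with $\hat f(\emptyset)=m$.
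\end{proposition}
\begin{IEEEproof}
In the first case, the value $-a$ forced in \eqref{eq:backward} is rare. Apply Lemma~\ref{lem:main} to $(X_i,g(\X))$ and $(X_i,f(\X))$. In the second case, the value $b$ forced in \eqref{eq:forward} is rare. Apply Lemma~\ref{lem:main} to $(g(\X),X_i)$ and $(f(\X),X_i)$.
\end{IEEEproof}

\section{Discussion and Conclusion}
\label{sec:discussion}
The proof never compares $|m|$ with $|\mu_i|$. It shows that a canalizing function is optimal as soon as it forces a rare value, in either direction. The threshold in \eqref{eq:rule} only records which direction is possible, because \eqref{eq:forward} implies $\Pr[X_i=a]\le\Pr[g(\X)=b]$, that is,
\begin{equation}\label{eq:feasible}
a\mu_i\le bm.
\end{equation}
When a function $g$ as in Proposition~\ref{prop:product} exists, every maximizer is of this form (Lemma~\ref{lem:converse} in the Appendix).

For uniform inputs such a $g$ exists for every attainable $m$. Indeed, at least half of all points must be mapped to $\sgn m$, and we may choose these points to include the half cube $x_i=a$. For biased inputs it need not exist. If $n=2$, $\Pr[X_1=1]=\frac13$ and $\Pr[X_2=1]=\frac14$, the four points have probabilities $\frac1{12},\frac2{12},\frac3{12},\frac6{12}$. The only BF with $\Pr[f(\X)=1]=\frac5{12}$ is then $-x_1x_2$, which is not canalizing.

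Randomized functions, whose relevance was noted in \cite{C15}, remove this obstacle. For any $m\in[-1,1]$, the pair \eqref{eq:rule} satisfies \eqref{eq:feasible}. Let $Y=b$ if $X_i=a$, and otherwise let $Y=-b$ with probability $(1-bm)/(1-a\mu_i)$. Then $\E[Y]=m$, and the proof of Proposition~\ref{prop:product} applies with $Y$ in place of $g(\X)$. With $h$ the binary entropy function, every BF with $\hat f(\emptyset)=m$, randomized or not, therefore satisfies
\[
\MI(f(\X);X_i)\le h\Big(\frac{1+m}{2}\Big)-\frac{1-a\mu_i}{2}\,h\Big(\frac{1-bm}{1-a\mu_i}\Big),
\]
and $Y$ attains this bound.

Finally, the argument uses nothing about mutual information except data processing. Propositions~\ref{prop:uniform} and~\ref{prop:product} thus hold for every function of the joint distribution that cannot increase when either bit is sent through a channel. Examples are the maximal correlation and any Csisz\'ar divergence of the joint distribution from the product of its marginals. The same canalizing functions maximize all these measures at once.

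\appendix
\begin{lemma}\label{lem:equality}
If equality holds in Lemma~\ref{lem:main}, then $V'=v$ forces a rare value of $U'$.
\end{lemma}
\begin{IEEEproof}
We keep the notation of that proof. If $t=0$, then $V'=v$ forces $u$. Let $t>0$. By \eqref{eq:dpi}, equality means that $U$ and $V$ are independent given $W$. Given $W=-u$, the event $V=v$ has positive probability and excludes $U=-u$. Independence therefore yields
\[
0=\Pr[U=-u,\,W=-u]=1-p-tp.
\]
As $p\le\frac12$ and $t\le1$, we get $p=\frac12$ and $t=1$. So $V'=v$ forces $-u$, which is rare as well.
\end{IEEEproof}

\begin{lemma}\label{lem:converse}
Under the assumptions of Proposition~\ref{prop:product}, equality holds in \eqref{eq:main} if and only if $f$ is canalizing in variable $i$ with a pair of the form \eqref{eq:rule}.
\end{lemma}
\begin{IEEEproof}
For sufficiency, exchange $f$ and $g$ in Proposition~\ref{prop:product}. Conversely, suppose that equality holds. By Lemma~\ref{lem:equality}, $f$ is canalizing in variable $i$ with a pair $(a',b')$ such that $-a'$ is a rare value of $X_i$ or $b'$ is a rare value of $f(\X)$. Together with \eqref{eq:feasible}, this gives
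\[
0\le a'\mu_i\le b'm \qquad\text{or}\qquad a'\mu_i\le b'm\le0.
\]
The first alternative is the first case of \eqref{eq:rule}. The second alternative is the second case of \eqref{eq:rule}, unless $a'\mu_i=b'm$. In that situation the events $X_i=a'$ and $f(\X)=b'$ coincide. Then $f$ is also canalizing with $(-a',-b')$, and this pair satisfies the first alternative.
\end{IEEEproof}

\end{document}
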